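# Local Quadratic Convergence to Stationary Points of Analytic MPECs without Error Bound Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Lin and Ye solved the Clarke, Mordukhovich and strong stationarity systems of a mathematical program with equilibrium constraints by a Levenberg-Marquardt method. Under an error bound with exponent $\gamma>2/3$, they proved local convergence of order up to $2\gamma/(2-\gamma)$. We remove the error bound assumption when the data are real analytic. After a bounded number of restarts, a deflated Levenberg-Marquardt method converges Q-quadratically from every point near any solution, which may be nonisolated and arbitrarily degenerate. The method uses higher derivatives of bounded order and solves one linear system per iteration. For data that only have locally Lipschitzian second derivatives, a second method converges locally and Q-quadratically if an error bound with $\gamma>1/2$ holds at the points satisfying the complementarity conditions. In that smoothness class, the threshold $1/2$ is sharp for deterministic methods using local information.

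**Key Words.** Mathematical program with equilibrium constraints, Clarke/Mordukhovich/strong stationarity, Levenberg-Marquardt method, deflation, error bound.

**2020 Mathematics Subject Classification.** 90C30, 90C33, 65H10.

## 1 Introduction

A mathematical program with equilibrium constraints (MPEC) has complementarity conditions among its constraints. The standard constraint qualifications fail for such problems, and the Karush-Kuhn-Tucker conditions give way to Clarke (C-), Mordukhovich (M-) and strong (S-) stationarity; see [2, 3].

Guo, Lin and Ye [1] wrote each of these systems as a smooth equation with box constraints. Building on [4, 5], they applied a Levenberg-Marquardt (LM) method whose regularization parameter is proportional to the residual raised to a power $\sigma\in[1,2]$. Their main result [1, Theorem 4.3] assumes a local error bound with exponent $\gamma>\max\{\frac23,\frac{2+\sigma}5\}$ and gives the order $\min\{\frac{4\gamma-\sigma}{2-\gamma},\frac{2\gamma}{2-\gamma}\}$. This assumption fails for very simple polynomial problems; see Example 2.1.

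Hölderian error bounds were later used for related methods in [6–9]. To our knowledge, the superlinear results in this line all need $\gamma>1/2$. For complementarity systems, Fischer et al. [10] obtained quadratic convergence from a Lipschitzian error bound on every branch. For M-stationarity, Harder et al. [11] obtained it from the MPEC linear independence constraint qualification and a strong second order condition.

A different remedy for degeneracy is deflation, which builds a regular system from derivatives of the given one. It restores quadratic convergence at complex-isolated roots [12–14]. Hauenstein and Wampler [15] extended it to a given point of a positive-dimensional algebraic set. Near a nonisolated solution, however, the appropriate deflation changes from point to point, and a small residual does not reveal which derivatives should be treated as zero.

This paper improves [1, Theorem 4.3] in two ways.

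- **Analytic data (Section 4).** We assume no error bound, constraint qualification, second order condition, strict complementarity or isolatedness. A deflated LM method converges locally and Q-quadratically. The number of restarts and the order of the derivatives are bounded uniformly in the starting point. The limit lies within a fixed power of the initial residual from that point.
- **Data as smooth as in [1] (Section 5).** We assume the error bound only on a subset of the box, and only with $\gamma>1/2$. No single branch needs to satisfy such a bound. We obtain local Q-quadratic convergence, and $\log_2\log_2(1/\varepsilon)+O(1)$ convex subproblems give residual $\varepsilon$, uniformly in the starting point.

Section 6 shows that the second result cannot be extended to $\gamma=1/2$.

## 2 MPEC Stationarities

The problem under study is

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ 0\le G(x)\perp H(x)\ge0, \tag{1}$$

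where $x\in\mathbb R^n$ and all functions have locally Lipschitzian second derivatives. We write $F'$ for the Jacobian of a mapping $F$ and $\nabla F$ for its transpose. Norms are Euclidean.

**Definition 2.1.** A feasible point $x$ is weakly stationary iff there are multipliers such that

$$\nabla f(x)+\nabla g(x)\lambda+\nabla h(x)\mu-\nabla G(x)u-\nabla H(x)v=0,$$

$$0\le\lambda\perp g(x),\qquad u_iG_i(x)=v_iH_i(x)=0\ \text{ for all } i.$$

It is C-, M- or S-stationary iff the multipliers can be chosen so that the corresponding condition below holds whenever $G_i(x)=H_i(x)=0$:

$$\text{(C)}\ \ u_iv_i\ge0;\qquad \text{(M)}\ \ u_iv_i=0\ \text{ or }\ u_i,v_i>0;\qquad \text{(S)}\ \ u_i,v_i\ge0.$$

In [1], each complementarity condition is expressed by sign constraints and a product equation. The resulting exponent can be arbitrarily small.

**Example 2.1.** For an integer $j\ge2$, consider

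$$\min\ x_1^j+x_2\quad\text{s.t.}\quad 0\le x_1\perp x_2\ge0.$$

The origin is the only stationary point. It is the global minimizer and is S-stationary with $(u,v)=(0,1)$. For $t>0$, the point $x=(t,0)$ with $(u,v)=(jt^{j-1},1)$ violates only the equation $ux_1=0$, and does so by $jt^j$. Its distance from the solution set is at least $t$. Hence $\gamma\le1/j$ for all three systems in [1], and [1, Theorem 4.3] does not apply even when $j=2$.

## 3 Reformulations for Stationarity Conditions

We move the product equations into the constraint set. This gives a problem of the form

$$F(w)=0,\qquad w\in W:=W_1\cup\dots\cup W_N, \tag{2}$$

where $F:\mathbb R^l\to\mathbb R^\nu$ and the *pieces* $W_j$ are nonempty convex polyhedra. Its solution set is denoted by $W^*$.

In the space of quadruples $(a,b,u,v)$, let

$$P_1:=\{a=v=0,\ b\ge0\},\quad P_2:=\{b=u=0,\ a\ge0\},\quad P_\pm:=\{a=b=0,\ \pm u\ge0,\ \pm v\ge0\},$$

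$$D_M:=P_1\cup P_2\cup P_+,\qquad D_C:=D_M\cup P_-,\qquad D_S:=D_M\cap\mathbb R^4_+.$$

This decomposition of $D_M$ is also used in [11]. With $w:=(x,z_1,z_2,z_3,\lambda,\mu,u,v,\zeta)$, define

$$F(w):=\begin{pmatrix}\nabla f(x)+\nabla g(x)\lambda+\nabla h(x)\mu-\nabla G(x)(u-\zeta H(x))-\nabla H(x)(v-\zeta G(x))\\ z_1+g(x)\\ h(x)\\ z_2-G(x)\\ z_3-H(x)\end{pmatrix}, \tag{3}$$

$$W:=\{w\mid 0\le\lambda\perp z_1\ge0,\ \ (z_{2,i},z_{3,i},u_i,v_i)\in D\ \text{ for all } i\}. \tag{4}$$

The C-, M- and S-systems correspond to $D=D_C$, $D_M$ and $D_S$. The scalar $\zeta$ is a variable only in the S-system, and is replaced by zero in the other two. Projection onto $W$ splits into problems of dimension at most four.

We say that the error bound holds at $w^*\in W^*$ with exponent $\gamma$ iff there is $c>0$ such that

$$\operatorname{dist}(w,W^*)\le c\|F(w)\|^\gamma\quad\text{for all } w\in W \text{ near } w^*. \tag{5}$$

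**Theorem 3.1.** (i) *A point is C-, M- or S-stationary iff it is the $x$-part of a solution of the corresponding system* (2)–(4).

(ii) *If the error bound* [1, (20)] *holds at a solution of one of the systems* [1, (14)–(19)], *then* (5) *holds with the same exponent at the corresponding solution of* (2)–(4).

**Proof** (i) The C- and M-systems restate Definition 2.1. For the S-system we argue as in [1, Theorem 3.1]. A solution gives the S-multipliers $u-\zeta H(x)$ and $v-\zeta G(x)$. Conversely, if $u,v$ are S-multipliers, then $u+\zeta H(x)$ and $v+\zeta G(x)$ are nonnegative for large $\zeta$, and they give a solution.

(ii) Extend $w\in W$ by the auxiliary variables of [1]. These are $y=u\circ v$ (the componentwise product) in the C-case, and

$$y_1=u\circ v,\quad y_2=\max(u,v),\quad y_3=y_2-u,\quad y_4=y_2-v$$

in the M-case. None are needed in the S-case. The extended point depends continuously on $w$ and lies in the box of [1]. All the additional equations of [1] hold there, so its residual is $\|F(w)\|$. The solutions in [1] are exactly the extensions of points of $W^*$. Since deleting coordinates does not increase distances, (5) follows. □

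The converse of (ii) is false. Moreover, (5) does not imply error bounds with the same exponent on the pieces.

**Example 3.1.** With $t_+:=\max\{t,0\}$, consider the C- or M-system of

$$\min\ \tfrac12x_1^2-x_1x_3^3+\tfrac12(x_3)_+^6+x_2\quad\text{s.t.}\quad0\le x_1\perp x_2\ge0.$$

Its solutions are given by $x=(t_+^3,0,t)$, $u=(-t)_+^3$ and $v=1$. Let $w^*$ correspond to $t=0$.

For $w\in W$ near $w^*$ we have $z_3=0$, $0\le z_2\perp u\ge0$ and $|z_2-u-x_3^3|\le2\|F(w)\|$. Thus $w$ is within $O(\|F(w)\|)$ of the solution with $t=x_3$, and (5) holds with $\gamma=1$. In contrast, the points with $x=(t,0,0)$ and $u=t>0$ show that $\gamma\le1/2$ for the formulation in [1].

The two pieces through $w^*$ contain only the solutions with $t\ge0$ and $t\le0$, respectively. Both contain the point with $x=(0,0,t)$, $z_2=z_3=u=0$ and $v=1$, whose residual is $O(|t|^3)$. So neither piece has an error bound with exponent above $1/3$.

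## 4 Deflated LM Method for Analytic Constrained Equations

This section treats the general problem (2) under the following assumption.

**Assumption 4.1.** $K$ is a closed ball, and $F$ is real analytic on an open set $\Omega\supset K$.

Fix a larger concentric closed ball $K'\subset\Omega$. Write $W_j=\{w\mid \ell_i(w)\ge0,\ i\in I_j\}$, with finitely many affine functions $\ell_i$ whose gradients have norm one. Define

$$\rho(w):=\|F(w)\|+\operatorname{dist}(w,W).$$

A *chart* consists of analytic functions $\Psi=(\psi_1,\dots,\psi_s)$ and distinct coordinate indices $\pi=(i_1,\dots,i_s)$, where $0\le s\le l$. For a chart, put

$$\Delta:=\det\frac{\partial(\psi_1,\dots,\psi_s)}{\partial(w_{i_1},\dots,w_{i_s})},\qquad X_i\varphi:=\det\frac{\partial(\psi_1,\dots,\psi_s,\varphi)}{\partial(w_{i_1},\dots,w_{i_s},w_i)}\quad(i\notin\pi).$$

For the empty chart, $\Delta=1$ and $X_i=\partial/\partial w_i$. Each $X_i$ is an analytic vector field with $X_i\Psi=0$ and $X_iw_j=\Delta\,\delta_{ij}$ for $j\notin\pi$. The set

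$$\mathcal M:=\{w\in\Omega\mid\Psi(w)=0,\ \Delta(w)\ne0\}$$

is an analytic manifold with local coordinates $(w_j)_{j\notin\pi}$. In these coordinates, $X_i$ acts as $\Delta\,\partial_i$. For a word $\alpha=(j_1,\dots,j_q)$ of indices outside $\pi$, let $X^\alpha:=X_{j_1}\cdots X_{j_q}$ and $|\alpha|:=q$. The empty word gives the identity.

Gabrielov and Vorobjov [16] used such operators to construct stratifications. The following procedure applies their idea with a tolerance $\vartheta\in[0,1[$ and a depth $d$.

**Procedure $\mathcal D(w,\vartheta,d)$.**

Step 1: Let $\mathcal A$ consist of the components of $F$ and those $\ell_i$ with $|\ell_i(w)|\le\vartheta$. Start with the empty chart.

Step 2: Order the pairs $(\alpha,\varphi)$ with $1\le|\alpha|\le d$ and $\varphi\in\mathcal A$ by increasing $|\alpha|$, breaking ties lexicographically. Select the first pair with $|X^\alpha\varphi(w)|>\vartheta$. If there is none, return the chart.

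Step 3: Write $\alpha=(i,\alpha')$. Append $X^{\alpha'}\varphi$ to $\Psi$ and $i$ to $\pi$, and go to Step 2.

Step 3 is executed at most $l$ times. Each execution raises the order of the derivatives of $F$ in $\Psi'$ by at most $d$, so no derivative of order above $ld$ is needed. The determinant $\Delta$ of the extended chart is the selected function $X^\alpha\varphi$. Hence the returned chart satisfies

$$|\Delta(w)|>\vartheta. \tag{6}$$

For $\eta>0$ and $\sigma\in[1,2]$, the LM step for the equation $\Psi=0$ is

$$T(w):=w-\Psi'(w)^T\big(\Psi'(w)\Psi'(w)^T+\eta\|\Psi(w)\|^\sigma I\big)^{-1}\Psi(w).$$

We set $T(w):=w$ if $\Psi(w)=0$ or the chart is empty. As in active set identification [17], the tolerances will be powers of the residual.

**Algorithm 4.1.**

Step 1: Choose $\eta>0$, $\sigma\in[1,2]$ and $w^0$ with $0<\rho(w^0)<1$. Set $d:=1$.

Step 2: Set $\vartheta:=\rho(w^0)^{1/2^d}$ and $k:=0$. Compute a chart by $\mathcal D(w^0,\vartheta,d)$. If $\|\Psi(w^0)\|>\vartheta^4$, go to Step 4.

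Step 3: Set $w^{k+1}:=T(w^k)$ and $k:=k+1$. If $\rho(w^k)\le\vartheta^{2^k}$, repeat Step 3. Otherwise, go to Step 4.

Step 4: Set $d:=d+1$ and restart from $w^0$ at Step 2.

A chart has *depth at most $d$* if it can be built from the empty chart by extensions as in Step 3 of the procedure, with $|\alpha|\le d$ and $\varphi$ among the $F_i$ and $\ell_i$. There are finitely many such charts. Let $\mathcal G_d$ be the finite set of all functions $X^\alpha\varphi$ formed from these charts and these $\varphi$, with $0\le|\alpha|\le d$.

We first study the procedure at an exact solution, with zero tolerance and unlimited depth.

**Lemma 4.1.** (i) *For $\hat w\in W^*\cap K'$, the chart returned by $\mathcal D(\hat w,0,\infty)$ satisfies $\hat w\in\mathcal M$. Every $\varphi\in\mathcal A$ vanishes on the connected component of $\mathcal M$ through $\hat w$.*

(ii) *There is $d_1\ge1$ such that, for all $\hat w\in W^*\cap K'$, this procedure selects only words of length at most $d_1$.*

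**Proof** (i) All members of $\mathcal A$ vanish at $\hat w$, and each selected word has minimal length. Therefore $\Psi(\hat w)=0$, and $\hat w\in\mathcal M$ by (6). For the returned chart, $X^\alpha\varphi(\hat w)=0$ for all $\alpha$ and all $\varphi\in\mathcal A$.

Suppose that $\varphi|_{\mathcal M}$ has a nonzero partial derivative $\partial^\alpha(\varphi|_{\mathcal M})(\hat w)$ in the local coordinates, and take one of least order. The Leibniz rule gives

$$X^\alpha\varphi(\hat w)=\Delta(\hat w)^{|\alpha|}\,\partial^\alpha(\varphi|_{\mathcal M})(\hat w)\ne0,$$

a contradiction. So the Taylor series of $\varphi|_{\mathcal M}$ at $\hat w$ is zero, and the identity theorem gives the assertion.

(ii) Fix a chart and a function $\varphi$. We claim that there is $q$ such that, for all $y\in K'$,

$$X^\alpha\varphi(y)=0\ \text{ for all } |\alpha|\le q\quad\Longrightarrow\quad X^\alpha\varphi(y)=0\ \text{ for all }\alpha. \tag{7}$$

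The ring of analytic germs at a point of $K'$ is Noetherian. Hence, for some $q$, each $X^\alpha\varphi$ with $|\alpha|=q+1$ is a linear combination of those with $|\alpha|\le q$, with coefficients analytic on a neighborhood $U$ of that point. Applying the $X_i$ repeatedly shows that the same holds, on the same $U$, for all longer words. This proves (7) on $U$. A finite cover of $K'$ proves the claim.

Suppose that only finitely many charts with $s$ functions occur as $\hat w$ ranges over $W^*\cap K'$. This is true for $s=0$. By (7), the words selected for these charts have bounded length. Thus only finitely many charts with $s+1$ functions occur. Since $s\le l$, induction completes the proof. □

We use the Łojasiewicz inequality in the following form [18, Section 6]: if $\psi$ is analytic on an open set and has a nonempty zero set $Z$, then on each compact subset $\operatorname{dist}(w,Z)\le C|\psi(w)|^a$ for some $C,a>0$.

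**Lemma 4.2.** *Let $\mathcal G$ be a finite family of functions analytic near a compact set. There are an integer $b\ge1$ and $t_0>0$ with the following property. For every $w$ in that set and every $t\in\,]0,t_0]$, the functions $\psi\in\mathcal G$ with $|\psi(w)|\le t^{2^b}$ have a common zero within distance $t^5$ of $w$.*

**Proof** Consider a nonempty subfamily. If it has no common zero, then $\max|\psi|$ over the subfamily has a positive lower bound on the compact set, so this subfamily does not occur for small $t$. Otherwise, apply the Łojasiewicz inequality to the sum of its squares. This bounds the distance to its common zeros by $C\max|\psi(w)|^a$ for some $C,a>0$. Choose $b$ with $2^ba>5$ for each of the finitely many subfamilies, and then take $t_0$ small. □

The next lemma is the key step. It shows that one of boundedly many tolerances reproduces the exact procedure at some nearby solution, which need not be the nearest one.

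**Lemma 4.3.** *There is an integer $d_0$ with the following property. If $w\in K$ and $\rho(w)>0$ is small enough, then there are $d\le d_0$ and $\hat w\in W^*\cap K'$ such that, with $\vartheta:=\rho(w)^{1/2^d}$,*

(i) $\|w-\hat w\|\le\vartheta^5$;

(ii) *$\mathcal D(w,\vartheta,d)$ and $\mathcal D(\hat w,0,\infty)$ use the same set $\mathcal A$ and return the same chart.*

**Proof** Let $b$ be given by Lemma 4.2 for $\mathcal G:=\mathcal G_{d_1}$ and $K$. Put

$$d_0:=d_1+(|\mathcal G|+1)b,\qquad \vartheta_d:=\rho(w)^{1/2^d}.$$

The intervals $]\vartheta_{d-b},\vartheta_d]$ with $d=d_1+jb$ and $1\le j\le|\mathcal G|+1$ are pairwise disjoint. So one of them contains none of the numbers $|\psi(w)|$, $\psi\in\mathcal G$. Fix the corresponding $d$. Then $\vartheta=\vartheta_d\le\vartheta_{d_0}$, which is uniformly small when $\rho(w)$ is small.

Every $\psi\in\mathcal G$ with $|\psi(w)|\le\vartheta$ now satisfies $|\psi(w)|\le\vartheta_{d-b}=\vartheta^{2^b}$. By Lemma 4.2, these functions have a common zero $\hat w\in K'$ satisfying (i). The finitely many members of $\mathcal G_{d_0}$ are Lipschitzian on $K'$, so each changes by less than $\vartheta$ between $w$ and $\hat w$. Consequently,

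$$\begin{aligned}\psi(\hat w)=0&\iff|\psi(w)|\le\vartheta&&(\psi\in\mathcal G),\\ \psi(\hat w)=0&\implies|\psi(w)|\le\vartheta&&(\psi\in\mathcal G_{d_0}).\end{aligned} \tag{8}$$

Since $\|F(w)\|\le\rho(w)\le\vartheta$, we have $F(\hat w)=0$. Let $W_j$ be a piece nearest to $w$. For $i\in I_j$ we have $\ell_i(w)\ge-\vartheta$. Thus either $\ell_i(\hat w)=0$, or $\ell_i(w)>\vartheta$ and $\ell_i(\hat w)>0$. Hence $\hat w\in W^*$.

By (8), the two sets $\mathcal A$ agree. Suppose that both procedures have reached the same chart. If the exact procedure selects a function, that function belongs to $\mathcal G$ by Lemma 4.1(ii), and all earlier candidates vanish at $\hat w$. By (8) and $d\ge d_1$, the other procedure makes the same selection. If the exact procedure returns the chart, then all candidates vanish at $\hat w$, and by (8) the other procedure returns it too. Induction proves (ii). □

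**Lemma 4.4.** *Let $\vartheta>0$ be small enough. For any chart of depth at most $d_0$ and any $y^0$ with*

$$\operatorname{dist}(y^0,K)\le\vartheta^2,\qquad|\Delta(y^0)|\ge\vartheta/2,\qquad\|\Psi(y^0)\|\le\vartheta^4, \tag{9}$$

*the sequence $y^{k+1}:=T(y^k)$ converges to a point $\bar y\in\mathcal M$. The limit depends continuously on $y^0$, and*

$$\|y^k-\bar y\|\le2\vartheta^{1+2^k},\qquad\|y^{k+1}-\bar y\|\le\vartheta^{-6}\|y^k-\bar y\|^2. \tag{10}$$

**Proof** The case of the empty chart is trivial. There are finitely many other charts, so all constants below can be chosen uniformly.

The closed ball $U$ with center $y^0$ and radius $2\vartheta^2$ lies in $K'$, and $|\Delta|\ge\vartheta/4$ on $U$. By the Cauchy-Binet formula, the product of the singular values of $\Psi'$ is at least $|\Delta|$. Since $\Psi'$ is bounded, its least singular value on $U$ is at least $\vartheta/C$ for some constant $C$.

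Let $y\in U$ and $\|\Psi(y)\|\le1$. The formula for $T$ and $\sigma\ge1$ give

$$\|T(y)-y\|\le\frac C\vartheta\|\Psi(y)\|,\qquad\|\Psi(y)+\Psi'(y)(T(y)-y)\|\le\frac{\eta C^2}{\vartheta^2}\|\Psi(y)\|^2.$$

For small $\vartheta$, we obtain $\|T(y)-y\|\le\vartheta^{-2}\|\Psi(y)\|$. If $T(y)\in U$, Taylor's formula also gives $\|\Psi(T(y))\|\le\vartheta^{-3}\|\Psi(y)\|^2$. By induction, the sequence stays in $U$ and

$$\|\Psi(y^k)\|\le\vartheta^{3+2^k},\qquad\|y^{k+1}-y^k\|\le\vartheta^{1+2^k}.$$

This proves convergence to a point of $\mathcal M$ and the first estimate in (10). The convergence is uniform in $y^0$, and $T$ is continuous where $\Delta\ne0$. Hence $\bar y$ is continuous in $y^0$.

Finally, $\|\Psi(y^k)\|$ is at least halved at each step, so

$$\|y^{k+1}-\bar y\|\le2\vartheta^{-2}\|\Psi(y^{k+1})\|\le2\vartheta^{-5}\|\Psi(y^k)-\Psi(\bar y)\|^2\le\vartheta^{-6}\|y^k-\bar y\|^2.\qquad\square$$

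We can now prove the main convergence result.

**Theorem 4.1.** *Under Assumption 4.1, there are an integer $d_0$ and $\rho_0>0$ such that the following hold for every $w^0\in K$ with $0<\rho(w^0)\le\rho_0$.*

(i) *Algorithm 4.1 restarts fewer than $d_0$ times and uses derivatives of $F$ of order at most $ld_0$.*

(ii) *Its last run converges Q-quadratically to a point $\bar w\in W^*$, and*

$$\|w^k-\bar w\|\le\rho(w^0)^{2^{k-d_0}}\qquad(k\ge0).$$

(iii) *For $0<\varepsilon\le1/4$, it finds a point with $\rho\le\varepsilon$ after solving at most $d_0\lceil\log_2\log_2(1/\varepsilon)\rceil$ linear systems in total, each of size at most $l$.*

**Proof** Take $d_0$ from Lemma 4.3. Choose $\rho_0$ so that every tolerance used with $d\le d_0$ is at most $1/2$ and is small enough for the preceding lemmas and the estimates below. Let $d$, $\vartheta$ and $\hat w$ be given by Lemma 4.3 for $w=w^0$. We show that the algorithm never restarts once it reaches this $d$.

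We have $\Psi(\hat w)=0$, $\|w^0-\hat w\|\le\vartheta^5$ and $|\Delta(w^0)|>\vartheta$. Hence every point of the segment from $\hat w$ to $w^0$ satisfies (9). In particular, the test in Step 2 is passed. By Lemma 4.4, the limits of the iterations started on this segment form a continuous path in $\mathcal M$. The path joins $\hat w$ to the limit $\bar w$ of $\{w^k\}$.

By Lemmas 4.1(i) and 4.3(ii), every member of $\mathcal A$ vanishes at $\bar w$. In particular, $F(\bar w)=0$. If $\ell_i\notin\mathcal A$, then $|\ell_i(w^0)|>\vartheta$, while $\hat w$ and $\bar w$ are within $2\vartheta^2\le\vartheta$ of $w^0$. So every $\ell_i$ has the same sign at $\bar w$ as at $\hat w$. Therefore $\bar w\in W^*$.

Let $\Lambda$ be a Lipschitz constant of $\rho$ on $K'$. Then $\rho(w^k)\le2\Lambda\vartheta^{1+2^k}\le\vartheta^{2^k}$, so every test in Step 3 is passed. This proves (i).

Now let $d\le d_0$ and $\vartheta$ belong to the last run, which may be an earlier one. Its starting point satisfies (9), by (6) and Step 2. Lemma 4.4 gives Q-quadratic convergence and $\|w^k-\bar w\|\le\vartheta^{2^k}\le\rho(w^0)^{2^{k-d_0}}$. The tests in Step 3 give $\rho(\bar w)=0$. This proves (ii).

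Finally, let $k:=\lceil\log_2\log_2(1/\varepsilon)\rceil$. Each run is either abandoned within $k$ steps or reaches $\rho(w^k)\le2^{-2^k}\le\varepsilon$. This proves (iii). □

The Q-factor in (10) depends on the starting point, whereas the displayed bound in (ii) and the count in (iii) have uniform constants. The case $k=0$ of (ii) shows that the method refines the given approximate solution. Deflation at one fixed singular solution would not ensure this, because $w^0$ can be much closer to $W^*$ than to the stratum through that solution.

The mapping (3) and those of [1] are analytic whenever the data are. Taking for $K$ a small ball around a solution gives the following result.

**Theorem 4.2.** *Let $w^*$ be any solution of the C-, M- or S-stationarity system, in the form* (2)–(4) *or in the form* [1, (14)–(19)]. *Suppose that $f,g,h,G,H$ are real analytic near the $x$-part of $w^*$. Then the conclusions of Theorem 4.1 hold for every $w^0\notin W^*$ sufficiently close to $w^*$. In particular, the last run converges Q-quadratically to a solution whose $x$-part is C-, M- or S-stationary, respectively.*

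This covers Example 2.1 for every $j$. It also covers every solution of these systems for the seven test problems in [1, Section 6], all of which are polynomial.

## 5 LM Method under an Error Bound on the Union

We now return to the smoothness assumed in [1].

**Assumption 5.1.** $F'$ is Lipschitzian with constant $L$ near a point $w^*\in W^*$.

Let $N^*$ be the number of pieces that contain $w^*$. At an iterate $w^k$, put $r_k:=\|F(w^k)\|$ and

$$\Phi_k(w):=F(w^k)+F'(w^k)(w-w^k),\qquad\theta_k(w):=\frac{\|\Phi_k(w)\|^2}{\eta r_k}+\|w-w^k\|^2.$$

Minimizing $\theta_k$ over a piece is the subproblem of [1] with $\sigma=1$. The method stays on a piece while it passes a test, and never returns to a rejected piece.

**Algorithm 5.1.**

Step 1: Choose $\eta>0$, $\beta\in\,]\frac12,1[$, $w^0\in W$ and $j$ with $w^0\in W_j$. Set $\mathcal R:=\emptyset$ and $k:=0$.

Step 2: If $r_k=0$, stop. Otherwise, let $w$ minimize $\theta_k$ over $W_j$.

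Step 3: If $\sqrt{\theta_k(w)}\le r_k^\beta/(1+|\mathcal R|)$, set $w^{k+1}:=w$ and $k:=k+1$, and go to Step 2.

Step 4: Reject $j$ by adding it to $\mathcal R$. Choose any $j\notin\mathcal R$ with $\operatorname{dist}(w^k,W_j)\le r_k^\beta$ and go to Step 2. If there is none, declare failure.

If the method stops at a solution, we continue the sequence as a constant one. Fix $\tau\in\,]1,\beta+\frac12[$. Throughout this section, $w^0\in W$ is sufficiently close to $w^*$.

**Lemma 5.1.** *The generated iterates satisfy $r_{k+1}\le r_k^\tau$ and $\sum_{i\ge k}\|w^{i+1}-w^i\|\le2r_k^\beta$.*

**Proof** Step 3 gives $\|w^{k+1}-w^k\|\le r_k^\beta$ and $\|\Phi_k(w^{k+1})\|\le\sqrt\eta\,r_k^{\beta+1/2}$. Near $w^*$, it follows that

$$r_{k+1}\le\sqrt\eta\,r_k^{\beta+1/2}+\tfrac L2r_k^{2\beta}\le r_k^\tau,\qquad r_{k+1}^\beta\le\tfrac12r_k^\beta.$$

By induction, the iterates stay within $2r_0^\beta$ of $w^0$, so these estimates remain valid. Summation completes the proof. □

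Thus a run that does not fail converges to a solution $\bar w$.

**Lemma 5.2.** *If* (5) *holds with $\gamma>\beta$, the algorithm does not fail and rejects at most $N^*-1$ pieces.*

**Proof** Let $\epsilon:=1/(3N(N+1))$. We may assume that, for $0<r\le r_0$,

$$\max\Big\{\frac{L}{2\sqrt\eta}r^{2\beta-1/2},\ 2r^{\tau\beta},\ cr^\gamma\Big\}\le\epsilon r^\beta.$$

Suppose that $j$ is the $\iota$-th rejected index, and that it is rejected at iteration $k$. If $y\in W^*\cap W_j$ and $t:=\|y-w^k\|\le r_k^\beta$, then

$$\frac{r_k^\beta}\iota<\sqrt{\theta_k(y)}\le t+\frac{Lt^2}{2\sqrt{\eta r_k}}\le t+\epsilon r_k^\beta.$$

Hence every solution in $W_j$ is farther than $(1/\iota-\epsilon)r_k^\beta$ from $w^k$.

Let $i\ge k$, and let $\hat w^i$ be a solution nearest to $w^i$. A step accepted at iteration $k$ has length at most $r_k^\beta/(\iota+1)$. The later steps have total length at most $2r_k^{\tau\beta}$. By (5),

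$$\|\hat w^i-w^k\|\le\Big(\frac1{\iota+1}+2\epsilon\Big)r_k^\beta\le\Big(\frac1\iota-\epsilon\Big)r_k^\beta.$$

So $\hat w^i\notin W_j$. Throughout iteration $i$, a piece containing $\hat w^i$ is therefore unrejected. It is eligible in Step 4 because $cr_i^\gamma\le r_i^\beta$.

Pieces that miss $w^*$ have positive distance from it, so they are neither used initially nor eligible later. Hence $|\mathcal R|\le N^*-1$. □

Following [19], call $\kappa\ge1$ a *Hoffman constant* for a matrix $A$ and a polyhedron $P$ iff

$$\operatorname{dist}\big(w,\{w'\in P\mid Aw'=Ay\}\big)\le\kappa\|A(w-y)\|\qquad(w,y\in P).$$

We recall the classical estimate by minors.

**Lemma 5.3.** *Let $P=\{w\mid Bw\le b\}$, and let $A$ range over a bounded set. There is $C$ such that $C/\chi$ is a Hoffman constant whenever $\chi\in\,]0,1]$ and all nonzero minors of $\binom AB$ have modulus at least $\chi$.*

**Proof** Let $w'$ be the projection of $w$ onto the set in the definition, and assume $w'\ne w$. By Carathéodory's theorem, $w-w'=R^T\xi$ with $\xi\ge0$. Here the rows of $R$ are linearly independent and are taken from $\pm A$ and from the rows of $B$ active at $w'$. The latter have nonpositive products with $w-w'$. Thus $\|w-w'\|^2\le\|\xi\|\,\|A(w-y)\|$. Cramer's rule gives $\|\xi\|\le C\|w-w'\|/\chi$. □

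Fix an integer $\omega$ with $\tau^\omega\ge6$.

**Lemma 5.4.** *There is $C$, independent of $w^0$, with the following property. Suppose that the run does not fail, that $r_k>0$, and that iterations $k,\dots,k+\omega-1$ use a piece $P$ without any rejection. If $\|A-F'(\bar w)\|\le r_k^5$ and $\kappa$ is a Hoffman constant for $A$ and $P$, then*

$$\|w^k-\bar w\|\le C\kappa r_k,\qquad r_{k+1}\le C\kappa^2r_k^2.$$

**Proof** The points $w^k,\dots,w^{k+\omega}$ lie in $P$. Put

$$y:=w^{k+\omega},\qquad S:=\{w\in P\mid Aw=Ay\},\qquad e_i:=\sum_{\iota=i}^{k+\omega-1}\|w^{\iota+1}-w^\iota\|\le2r_i^\beta.$$

Lemma 5.1 gives $\|F(y)\|\le r_k^6$ and $\|y-\bar w\|\le2r_k^{6\beta}$. Since $6\beta>3$, we may assume $\|A-F'(y)\|\le r_k^3$.

Let $k\le i<k+\omega$ and $r_i>r_k^2$. Whenever $\|w-y\|\le e_i$, Taylor's formula yields

$$\|\Phi_i(w)-A(w-y)\|\le\|\Phi_i(y)\|+\|F'(w^i)-A\|e_i\le E_i:=2Le_i^2+2r_k^3. \tag{11}$$

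This applies to $w^i$ and $w^{i+1}$. Since $y\in S$, it also applies to their projections $y'$ and $y''$ onto $S$. In particular, $\|y'-w^i\|\le\kappa(r_i+E_i)$ and $\|\Phi_i(y')\|\le E_i$. Therefore

$$e_i-e_{i+1}\le\sqrt{\theta_i(y')}\le\kappa(r_i+E_i)+\frac{E_i}{\sqrt{\eta r_i}}.$$

For small $r_0$, we have $E_i\le r_k$ and $E_i/\sqrt{\eta r_i}\le e_i/2+r_k$. Hence $e_i\le6\kappa r_k+2e_{i+1}$.

The first index $i$ with $r_i\le r_k^2$ is at most $k+\omega$, and there $e_i\le2r_k$. Backward induction gives $e_k\le2^{\omega+3}\kappa r_k$. This proves the first estimate.

Now take $i=k$ and $\xi:=\Phi_k(w^{k+1})$. By (11), $\|\Phi_k(y'')\|\le E_k$ and $\|y''-w^{k+1}\|\le\kappa(\|\xi\|+E_k)$. Optimality of $w^{k+1}$ on $P$ gives

$$\xi^T(\Phi_k(y'')-\xi)+\eta r_k(w^{k+1}-w^k)^T(y''-w^{k+1})\ge0.$$

Thus $\|\xi\|^2\le\|\xi\|E_k+\eta\kappa r_ke_k(\|\xi\|+E_k)$. Considering the cases $\|\xi\|\le E_k$ and $\|\xi\|>E_k$, we obtain $\|\xi\|\le E_k+2\eta\kappa r_ke_k$. The second estimate follows from $r_{k+1}\le\|\xi\|+Le_k^2/2$. □

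**Theorem 5.1.** *Let Assumption 5.1 hold, and let* (5) *hold with $\gamma>\beta>1/2$. There is $k_0$ such that, for every $w^0\in W$ sufficiently close to $w^*$, Algorithm 5.1 has the following properties.*

(i) *It rejects at most $N^*-1$ subproblems and converges Q-quadratically, or finitely, to a solution.*

(ii) *It satisfies $r_k\le r_0^{2^{k-k_0}}$ for all $k$. Hence, for $0<\varepsilon\le1/4$, residual $\varepsilon$ is reached after at most $\log_2\log_2(1/\varepsilon)+k_0+N^*$ convex quadratic programs.*

*Conversely, if Assumption 5.1 holds and the algorithm fails from no point of $W$ near $w^*$, then* (5) *holds with exponent $\beta$.*

**Proof** (i) Lemma 5.2 bounds the rejections. After the last one, apply Lemma 5.4 with $A=F'(\bar w)$ and a fixed $\kappa$. This gives

$$\|w^{k+1}-\bar w\|\le C\kappa r_{k+1}\le C^2\kappa^3r_k^2=O(\|w^k-\bar w\|^2).$$

(ii) The constant $\kappa$ in (i) need not be bounded as $\bar w$ varies, so we choose $A$ separately at each iteration. We need only consider indices with $r_{k+1}>0$.

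Write $W_j=\{w\mid B_jw\le b_j\}$. Let $\mathcal G$ be the family of all minors of the matrices $\binom A{B_j}$, regarded as polynomials in $A$. Apply Lemma 4.2 on a closed ball around $F'(w^*)$, with $t=r_k$. We obtain a matrix $A$ with $\|A-F'(\bar w)\|\le r_k^5$ that annihilates every $\psi\in\mathcal G$ with $|\psi(F'(\bar w))|\le r_k^{2^b}$. Let $\chi_k$ be the least of $1$ and the remaining numbers $|\psi(F'(\bar w))|$.

At most $\omega(N^*-1)$ indices $k$ have a rejection in iterations $k,\dots,k+\omega-1$. For all other indices, we claim that

$$r_{k+1}\le C_1r_k^2/\chi_k^2 \tag{12}$$

with a uniform $C_1\ge1$. If $\chi_k<r_k$, this is trivial. Otherwise, the nonzero minors at $A$ have modulus at least $\chi_k/2$, and Lemmas 5.3 and 5.4 apply.

Put $t_k:=\ln(1/r_k)$ and $\epsilon_k:=(\frac12\ln C_1+\ln(1/\chi_k))/t_k$. We have $t_0\ge1$ and $t_{k+1}\ge\tau t_k$. A value $\chi<1$ can equal $\chi_k$ only when $\ln(1/\chi)<2^bt_k$, and there are at most $|\mathcal G|$ such values. Summing a geometric series for each of them gives

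$$\sum_k\epsilon_k\le\Sigma:=\frac\tau{\tau-1}\Big(\frac12\ln C_1+2^b|\mathcal G|\Big).$$

Whenever (12) holds,

$$t_{k+1}\ge2t_k\max\{1-\epsilon_k,\tfrac12\}\ge2t_k4^{-\epsilon_k}.$$

At the other indices, $t_{k+1}\ge t_k$. Hence $t_k\ge2^{k-k_0}t_0$ with $k_0:=\omega(N^*-1)+2\Sigma$, which proves (ii).

For the converse, Lemma 5.1 gives $\operatorname{dist}(w^0,W^*)\le\|w^0-\bar w\|\le2\|F(w^0)\|^\beta$. □

Theorems 3.1 and 5.1 give the following result for MPEC.

**Theorem 5.2.** *Suppose that the data of* (1) *have locally Lipschitzian second derivatives. Let $w^*$ solve the C-, M- or S-system* (2)–(4), *and let* (5) *hold there with $\gamma>1/2$. Then conclusions* (i) *and* (ii) *of Theorem 5.1 hold for every $\beta\in\,]\frac12,\min\{\gamma,1\}[$. In particular, they hold with $\beta=2/3$ under the error bound assumption of* [1, Theorem 4.3].

This theorem applies to Example 3.1, where both the assumption of [1] and the branchwise error bounds of the kind used in [10] fail.

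## 6 Sharpness of the Exponent

Consider a deterministic method that chooses each evaluation point from its starting point and the germs of $F$ at the earlier evaluation points. We use a resisting oracle in the sense of Nemirovsky and Yudin [20].

**Theorem 6.1.** *For every such method, there is $F:\mathbb R\to\mathbb R$ with a Lipschitzian derivative and a unique zero $x^*$ such that* (5) *holds with $W=\mathbb R$ and $\gamma=1/2$, but the evaluation points converge R-superlinearly to $x^*$ from no rational starting point.*

**Proof** Choose smooth functions $\phi_\pm$ with positive derivatives such that $\phi_\pm(x)=x$ for $|x|\ge1$, and $\phi_\pm(x)=x\mp\frac12$ for $|x\mp\frac12|\le\frac14$. Number the rational starting points by $j\ge0$. We answer query $k\ge0$ of run $j$ at stage $i=2^j(2k+1)-1$. Each stage then serves exactly one query. A run that stops is taken to repeat its last point.

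Start with $\psi(x):=x$ and $c_0:=0$. At stage $i$, the current function equals $x-c_i$ on $U_i:=[c_i-4^{-i},c_i+4^{-i}]$. Choose the sign $+$ if the query is at most $c_i$, and the sign $-$ otherwise. On $U_i$, replace $\psi$ by $4^{-i}\phi_\pm(4^i(x-c_i))$. Set $c_{i+1}:=c_i\pm\frac124^{-i}$, and answer the query using $\psi^2$.

The query is at distance at least $4^{-i-1}$ from $U_{i+1}$, and all later changes occur inside $U_{i+1}$. So all answers agree with $F:=\psi^2$ for the limiting function $\psi$.

The difference quotients of this $\psi$ lie between two positive constants, and its only zero is $x^*:=\lim c_i$. This gives (5) with $\gamma=1/2$. On $U_i\setminus U_{i+1}$, we have $|\psi|\le4^{-i}$ and $|\psi''|\le C4^i$. Hence $F''=2(\psi')^2+2\psi\psi''$ is bounded on $\mathbb R\setminus\{x^*\}$. Since $F'$ is continuous at $x^*$, it is Lipschitzian.

Finally, query $k$ of run $j$ is at distance at least $4^{-2^j(2k+1)}$ from $x^*$. For each fixed $j$, this excludes R-superlinear convergence. □

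The equation $F=0$ is the stationarity system of (1) with $f'=F$ and no constraints. Thus Theorem 5.2 cannot be extended to $\gamma=1/2$ by any such method with boundedly many evaluations per iteration. For the same reason, Theorem 4.2 needs more regularity than is assumed in [1].

## 7 Conclusions

For analytic data, the C-, M- and S-stationarity systems can be solved at a quadratic rate near every solution, with no error bound assumption. For data with locally Lipschitzian second derivatives, an error bound with exponent above $1/2$ on the complementarity set suffices, and this threshold is sharp.

These results are local and theoretical. We have not estimated $d_0$, $\rho_0$ or $k_0$. The search in the deflation procedure can be exponential in the depth, and $N^*$ can be exponential in the number of degenerate indices. The constraint sets are finite unions of polyhedra, which covers all the MPEC systems but not the general convex sets allowed in [1, Theorems 4.1 and 4.2]. Efficient implementations and explicit bounds for polynomial data remain to be studied.
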